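# The Price of Preserving Cardinality: Continual Private Synthetic Data with Ordered Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

A private synthetic panel is published one column at a time and never revised. Recent work (Anonymous, 2027) preserves the counts of all length-$k$ patterns over $d$ categories, using exactly as many rows as there are users, with error polylogarithmic in $d$. We ask what happens when the categories are ordered, as income brackets are, and a pattern may specify an interval at each date. For $n$ users, a constant privacy budget, and $\Theta(\log n)$ dates, the optimal error over a large alphabet of polynomial size is $n^{1-1/(k-1)\pm o(1)}$. Polylogarithmic error is possible if either the synthetic format or the continual release is dropped. (1) The lower bound is unconditional and already holds for two-date transition tables: for a set of lags $\Lambda$, the exact exponent is $1-\gcd\Lambda/\max\Lambda$. (2) For adaptively chosen streams we determine the joint dependence on users, categories, horizon, and privacy budget up to logarithmic factors. (3) Dummy rows restore polylogarithmic error. When users are plentiful, $d^{k-1\pm o(1)}$ of them are necessary and sufficient.

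## 1 Introduction

Bun, Gaboardi, Neunhoeffer, and Zhang (2024) introduced the continual release of differentially private synthetic longitudinal data. At each of $T$ dates, $n$ users report a value, and the mechanism must extend every synthetic row by one value. Their mechanism preserves pattern counts in a sliding window of length $k$. It relies on *padding*: dummy rows whose known contribution the analyst subtracts.

Anonymous (2027) removed the padding at little cost in accuracy. That paper also handles $d$ unordered categories with error polylogarithmic in $d$.

Categories are often ordered, however. The electricity quartiles in that paper's experiments are an example, and quantile transition tables are used to evaluate synthetic trajectories (Rosenblatt et al., 2026). An analyst of such data asks how many users were below one threshold last year and above another today. The answer aggregates up to $d^k$ exact patterns, so a guarantee for each pattern says little about it. For a single release, dyadic decomposition answers all such questions with polylogarithmic overhead. This leads to our question:

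*Can a continually released panel preserve threshold patterns as accurately as exact patterns, and can it still do without padding?*

### 1.1 Our contributions

The answer is no as soon as a window contains three dates, and we determine the loss. We consider two kinds of workload, each with a *memory* $r$.

- The workload $\mathcal W_k$ counts users whose last $\ell\le k$ values lie in prescribed intervals. Its memory is $r=k-1$.
- The workload $\mathcal W_\Lambda$ counts users whose values at dates $t-\lambda$ and $t$ lie in two prescribed intervals, for lags $\lambda\in\Lambda$. Its memory is $r=\max\Lambda/\gcd\Lambda$.

We treat $k$ and $\Lambda$ as constants. For a zCDP budget $0<\rho\le1$, let $\sigma=\sqrt{T/\rho}$, and define
$$E_r(\eta)=\min\{\,n,\ \eta^{1/r}n^{1-1/r},\ \eta\,d^{r-1}\}.$$

**Theorem 1** (Informal version of Theorems 3, 4, 6 and 7). *There is a $\rho$-zCDP continual mechanism with exactly $n$ rows and error $\widetilde O(E_r(\sigma))$. Once $T\ge C\log n$, this is optimal up to logarithmic factors for adaptively chosen streams. For streams fixed in advance, error $E_r(\rho^{-1/2})$ is necessary up to a subpolynomial factor.*

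*In particular, for constant $\rho$, $C\log n\le T\le n^{o(1)}$, and $n^{1/r}\le d\le n^{O(1)}$, the optimal error in both models is $n^{1-1/r\pm o(1)}$.*

In this regime, a monthly panel can preserve month-to-month transitions with error $n^{o(1)}$. It can instead preserve year-to-year transitions with error $n^{o(1)}$. Preserving both costs $n^{11/12\pm o(1)}$.

**Theorem 2** (Informal version of Theorems 5, 6 and 7). *With $\widetilde O(\sigma d^r)$ padding rows, error $\widetilde O(\sigma)$ is achievable. Conversely, if $n\ge\sigma d^r$ and $T\ge C\log d$, then $P$ padding rows and error $\alpha$ on adaptive streams require*
$$P+d\alpha=\widetilde\Omega(\sigma d^r).$$
*For fixed streams, $P+d\alpha\ge d^{r-o(1)}/\sqrt\rho$.*

Thus padding gives essentially no help until it reaches a threshold, where it removes the entire polynomial loss. For $\mathcal W_k$, these results compare with earlier work as follows.

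1. Summing the guarantees of Anonymous (2027) gives error $\widetilde O(\sigma d^k)$. We obtain $\widetilde O(\sigma d^{k-2})$, as well as a bound that depends only polylogarithmically on $d$.
2. The categorical version of the mechanism of Bun et al. pads all $d^k$ patterns. We pad $O(d^{k-1})$ of them and answer every interval pattern with error $\widetilde O(\sigma)$.
3. To our knowledge, ours is the first lower bound in this model showing that padding can be necessary. It applies to computationally unbounded mechanisms. For fixed streams, delaying publication by $\Delta$ dates weakens it only by a factor $\Delta+1$, given a proportionally longer horizon.

## 2 Technical Overview

**The Mechanism.** At each date we build a fresh private dataset for the current window, with error $\eta=\widetilde O(\sigma)$ on every box. Consecutive windows overlap in $r$ dates, on which their datasets disagree slightly. We match their rows so that few matched pairs straddle any threshold, and extend the published rows along the matching.

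To find the matching, cut each axis into $m$ quantiles and match greedily within dyadic cubes of increasing size. A threshold meets about $m^{r-1}$ cubes, each responsible for $O(\eta)$ pairs. Quantization costs a further $n/m$. Balancing the two gives $E_r(\eta)$.

**The Lower Bound.** A row can store an address from a set of size $m^r$ by repeating $r$ symbols cyclically. We give every address a secret value, which its users report at the start. During the next $O(\log m)$ dates, each real row records an interactive proof that its value is the one belonging to its address. The proof uses a small auxiliary field in each symbol.

Every verification step is a sum of only $m^{1+o(1)}$ interval queries. With about $m^r$ users, error well below $m^{r-1}$ therefore forces most synthetic rows to pass verification. The proof's random challenges enter the stream only after the preceding synthetic messages have been published. By soundness, most synthetic rows must have contained a correct secret from the start, which privacy forbids.

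**Comparison with Prior Work.** Encoding a locally checkable proof in every record is an idea of Ullman and Vadhan (2011), building on Dwork et al. (2009). Their soundness comes from signatures and holds against efficient mechanisms. Here it comes from the order of publication. Our protocol is the variable-by-variable reduction underlying sum-check (Lund et al., 1992). Related protocols verify table lookups in Raz (2005) and Cormode et al. (2011). The new ingredient is an implementation inside two-date tables at a cost of $m^{1+o(1)}$ queries, which gives the exact exponent.

For the upper bound, noise followed by linear programming and rounding goes back to Barak et al. (2007). Multiscale matching is classical (Ajtai et al., 1984). Lemma 2 is a threshold-by-threshold version of the known passage from discrepancy to transport (Proinov, 1988).

## 3 Conclusion

For ordered data, preserving cardinality has a polynomial price, whose exponent is set by the memory of the workload. Our results are asymptotic, with constants and logarithmic powers that grow with $r$. Two regimes remain open. For streams fixed in advance, our bounds differ by a factor of up to about $\sqrt T$, which matters for polynomially long horizons. We also do not determine the exponent when $T=o(\log n)$ and the alphabet is large.

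## A Other Related Work

Abowd et al. (2021) prove accuracy costs of the microdata format for a single release. Jain et al. (2023) separate batch from continual release when users arrive over time, and formalize adaptive inputs. Cohen et al. (2026) prove a polynomial cost for a different consistency requirement, retroactivity under deletions. Our normalized rate $n^{-1/r}$ is also the rate for private Wasserstein approximation in dimension $r\ge2$ (He et al., 2023), although each query in $\mathcal W_\Lambda$ involves only two coordinates.

## B Preliminaries

User $i\in[n]$ reports $x_i^t\in[d]$ at date $t\in[T]$. A *box* is a product of intervals. For a box $R\subseteq[d]^\ell$ and $t\ge\ell$, let
$$C_R^t=|\{i:(x_i^{t-\ell+1},\dots,x_i^t)\in R\}|,$$
and let $p_R^t$ be the corresponding synthetic count. The workload $\mathcal W_k$, for $k\ge2$, contains all these queries with $\ell\le k$. The workload $\mathcal W_\Lambda$ contains those with $R=I\times[d]^{\lambda-1}\times J$ and $\lambda\in\Lambda$. We call these *rectangles*.

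A mechanism fixes its number of rows at its first release and afterwards only appends columns. We use the following terms.

1. It has *delay* $\Delta$ if synthetic column $t$ is published before true column $t+\Delta+1$ arrives. The default is $\Delta=0$.
2. It has *padding* $P$ if it comes with a public dataset $\Pi$ of $P$ rows, whose counts are denoted $\Pi^t_R$. The default is $P=0$.
3. It is *$(\alpha,\beta)$-accurate* if, on every stream, with probability at least $1-\beta$, all workload queries satisfy $|p_R^t-\Pi_R^t-C_R^t|\le\alpha$.

Our lower bounds allow any number of output rows. Constants may depend on the workload, and $\widetilde O$ hides powers of $\log(2dT/\beta)$.

We identify multisets with their histograms. For a signed histogram $V$, let $\|V\|=\max_R|V(R)|$, where $R$ ranges over boxes. The operators $\operatorname{head}$ and $\operatorname{tail}$ delete the last and the first coordinate, respectively. Neither increases $\|\cdot\|$.

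We use the rounding theorem of Beck and Fiala (1981). If each element lies in at most $\omega$ sets of a set system, then any real weights on the elements can be rounded up or down, in polynomial time, so that no set's weight changes by more than $\omega$.

### B.1 Differential privacy fundamentals

A mechanism is *$\rho$-zCDP* if its transcripts on streams differing in one user's row have Rényi divergence $D_\nu\le\rho\nu$ for all $\nu>1$.

On *adaptive streams*, an adversary chooses each column after seeing the earlier outputs, and accuracy must hold against every adversary. For privacy, the adversary submits at each date two columns that differ only at one fixed user. The divergence bound must hold between the run that always uses the first column and the run that always uses the second.

We use the following facts from Bun and Steinke (2016). Adding $\mathcal N(0,v)$ noise to each coordinate of a statistic with squared $\ell_2$-sensitivity $a$ is $a/(2v)$-zCDP. Budgets add under adaptive composition, and post-processing is free. Changing $g$ users gives $D_\nu\le\rho g^2\nu$.

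Hölder's inequality and the Cauchy–Schwarz inequality give, respectively,
$$\mathcal P(\mathcal E)\le\big(e^{D_\nu(\mathcal P\|\mathcal Q)}\mathcal Q(\mathcal E)\big)^{1-1/\nu},\tag{1}$$
$$|\mathbb E_{\mathcal P}\phi-\mathbb E_{\mathcal Q}\phi|^2\le\big(e^{D_2(\mathcal P\|\mathcal Q)}-1\big)\,\mathbb E_{\mathcal Q}\phi^2.\tag{2}$$

## C The Mechanism

It suffices to treat $\mathcal W_k$, with $r=k-1$. For $\mathcal W_\Lambda$, put $\gamma=\gcd\Lambda$ and run a separate copy on each residue class of dates modulo $\gamma$. Each copy uses window $r+1$, budget $\rho/\gamma$, and failure probability $\beta/\gamma$. Their rows may be joined arbitrarily, since every query concerns a single class.

Set $x_i^t=1$ for $t\le0$, and let $X^t$ be the histogram of length-$k$ windows ending at date $t$. Let $\omega=\lceil\log_2d\rceil+1$. The *dyadic intervals* are the nonempty sets $[d]\cap(a2^j,(a+1)2^j]$ with $a$ an integer and $0\le j<\omega$. Their products are the *dyadic boxes*.

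There are at most $(4d)^k$ dyadic boxes, and $[d]^k$ is one of them. Each point lies in at most $\omega^k$ of them. Every box is a disjoint union of at most $(2\omega)^k$ of them. Define
$$\zeta=\sigma\sqrt{2\omega^k\ln\big(2(4d)^kT/\beta\big)},\qquad \eta=\big\lceil(2\omega)^k(2\zeta+2\omega^k)\big\rceil=\widetilde O(\sigma).$$

**Algorithm 1: Continual synthesis by matching windows.** At date $t$:

1. Add independent $\mathcal N(0,\omega^k\sigma^2)$ noise to the count of $X^t$ in every dyadic box.
2. By linear programming, find a nonnegative real histogram of mass $n$ that minimizes the largest deviation from these noisy counts.
3. Round it by the Beck–Fiala theorem for dyadic boxes. Add or remove arbitrary points to restore mass $n$. Call the result $Z^t$.
4. List the points of $Z^t$ as $y_1^t,\dots,y_n^t$. If $t>1$, choose the order so that the matching of Lemma 2, with parameter $2\eta$, pairs $\operatorname{tail}y_i^{t-1}$ with $\operatorname{head}y_i^t$.
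5. Append the last coordinate of $y_i^t$ to synthetic row $i$.

The algorithm always outputs $n$ rows. Each date takes time polynomial in $n$ and $d^k$.

## D Accuracy Analysis

**Theorem 3.** *Algorithm 1 is $(\alpha,\beta)$-accurate, even on adaptive streams, with $\alpha=O(E_r(\eta)\log 2d)=\widetilde O(E_r(\sigma))$.*

We first bound the error within one window, and then the error caused by joining windows.

**Lemma 1.** *With probability at least $1-\beta$, we have $\|Z^t-X^t\|\le\eta$ for all $t$.*

*Proof.* By a union bound, with probability at least $1-\beta$ every noise variable has magnitude at most $\zeta$. Since $X^t$ is feasible in step 2, the solution is within $2\zeta$ of $X^t$ on dyadic boxes. Rounding changes each dyadic count, including the total mass, by at most $\omega^k$. Restoring the mass costs at most another $\omega^k$. Decomposing a box into dyadic boxes gives the claim. □

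Lemma 1 supplies both benchmarks mentioned in the abstract. Publishing $Z^t$ answers the workload continually with error $\eta$. An offline mechanism can search for an $n$-row panel whose windows are all within $\eta$ of the $Z^t$. The true panel is a candidate, and every candidate has error at most $2\eta$.

A pair of points *crosses* $(j,a)$ if exactly one of them has $j$th coordinate at most $a$.

**Lemma 2.** *Given $\eta\ge1$ and two $n$-point multisets $U,U'$ in $[d]^r$, one can efficiently compute a perfect matching between them with the following property. If $\|U-U'\|\le\eta$, then each $(j,a)$ is crossed by $O(E_r(\eta)\log2d)$ pairs.*

*Proof.* If $\eta\ge n$, any matching works. Otherwise, we will choose a power of two $m$ and nondecreasing maps $\phi_j:[d]\to[m]$. Apply these maps coordinatewise. Preimages of boxes are boxes, so the two images also differ by at most $\eta$ on every box.

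Process the dyadic cubes of $[m]^r$ in order of side length $1,2,\dots,m$. Within each cube, pair as many unmatched points as possible. The final cube completes the matching.

After a cube is processed, the number of its unmatched points equals the absolute difference of its two counts, which is at most $\eta$. A cube of side at least $2$ therefore creates at most $2^r\eta$ pairs. A threshold of the coarse grid cuts at most $m^{r-1}$ cubes of each side length, and none of side $1$. The number of pairs crossing it is thus at most
$$G=2^r\eta\,m^{r-1}\log_2m.$$

If $n\ge\eta d^r$, take each $\phi_j$ to be the identity and choose $d\le m<2d$. This proves the claim in that case.

If $n<\eta d^r$, let $m$ be the largest power of two not exceeding $(n/\eta)^{1/r}$. Let $n_j(a)$ count the points of $U$ whose $j$th coordinate is at most $a$, and set $\phi_j(a)=\max\{1,\lceil m\,n_j(a)/n\rceil\}$.

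Given $(j,a)$, let $a^+$ be the largest value with $\phi_j(a^+)=\phi_j(a)$. At most $n/m$ points of $U$ have $j$th coordinate in $(a,a^+]$, and hence at most $n/m+\eta$ points of $U'$ do. A pair crossing $(j,a)$ either contains one of these points or crosses $(j,a^+)$, which is a threshold of the coarse grid. The total is at most
$$G+2n/m+\eta=O(\eta^{1/r}n^{1-1/r}\log2d).\qquad\square$$

*Proof of Theorem 3.* Assume the event of Lemma 1. Since $\operatorname{tail}X^{t-1}=\operatorname{head}X^t$,
$$\|\operatorname{tail}Z^{t-1}-\operatorname{head}Z^t\|\le2\eta.\tag{3}$$
In every matching, each threshold is therefore crossed by at most $\Gamma=O(E_r(\eta)\log2d)$ pairs.

Fix $t$ and $0\le j<\min(k,t)$. The sequence of coordinates
$$y^{t-j}_{i,k},\quad y^{t-j+1}_{i,k-1},\quad\dots,\quad y^t_{i,k-j}$$
starts with the value published for row $i$ at date $t-j$. Consecutive terms are corresponding coordinates of a matched pair. An interval has two endpoints, so for any fixed interval, at most $2j\Gamma$ rows have exactly one of the first and last terms inside it.

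Summing over $j$, each published count differs from the corresponding count in $Z^t$ by at most $k^2\Gamma$. The error is at most $\min\{n,\eta+k^2\Gamma\}$. Since $\min\{n,\eta\}\le E_r(\eta)\le(\eta/\sigma)E_r(\sigma)$, the theorem follows. □

## E Privacy Analysis

**Theorem 4.** *Algorithm 1 is $\rho$-zCDP, even on adaptive streams.*

*Proof.* Condition on the earlier noisy counts and the adversary's coins. The two inputs then differ in one user. This changes at most $2\omega^k$ counts in step 1, each by one. That step is therefore $(\rho/T)$-zCDP. Compose over the $T$ dates. The remaining steps use only the noisy counts. □

## F Padded Synthetic Data

With padding, the disagreement between two windows can be absorbed by a signed correction, so no matching is needed.

**Theorem 5.** *There is a $\rho$-zCDP mechanism for $\mathcal W_k$ with padding $P\le2k^2\eta\,d^r$ and exactly $n+P$ rows that is $((2k+1)\eta,\beta)$-accurate. Both guarantees hold on adaptive streams.*

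*Proof.* Compute $Z^t$ as in Algorithm 1. Privacy follows as in Theorem 4. Assume the event of Lemma 1.

For a signed histogram $U$ on $[d]^r$, let $U\circ1$ be obtained by appending the symbol $1$ to each word. This preserves the norm. Define
$$\Psi V=(\operatorname{tail}V)\circ1,\qquad Q^t=(\operatorname{tail}Z^{t-1}-\operatorname{head}Z^t)\circ1.$$
Set $V^1=0$, and $V^t=\Psi V^{t-1}+Q^t$ for $t>1$. Then
$$\operatorname{head}(Z^t+V^t)=\operatorname{tail}(Z^{t-1}+V^{t-1}).\tag{4}$$

The operator $\Psi^k$ sends all mass to the word $1^k$. Each $Q^t$ has total mass zero, so $\Psi^kQ^t=0$. Hence $V^t$ is a sum of at most $k$ terms $\Psi^jQ^{t-j}$, and (3) gives $\|V^t\|\le2k\eta$. In particular, every entry of $V^t$ is at least $-2k\eta$. Also, $V^t$ is supported on words ending in $1$.

Let $\Pi$ contain $2k\eta$ copies of every $k$-periodic sequence in which $1$ occurs. There are at most $kd^r$ such sequences. Extend them periodically to dates $t\le0$. The window histogram $\Pi^t$ then gives mass $2k\eta$ to every word containing $1$.

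It follows that $Z^t+V^t+\Pi^t$ is a nonnegative integer histogram of mass $n+P$. By (4), its head equals the tail of its predecessor, so it can be realized by appending one symbol to each row. After subtracting $\Pi^t$, the error is at most $\|Z^t-X^t\|+\|V^t\|\le(2k+1)\eta$.

If a negative entry ever occurs, which requires the event of Lemma 1 to fail, the mechanism appends arbitrary symbols from then on. □

## G Lower Bounds

In both theorems, $0<\rho\le1$, the workload has memory $r$, and $C$ is a sufficiently large constant depending only on the workload.

**Theorem 6** (Fixed streams). *Let $M=\min\{d,(n\sqrt\rho)^{1/r}\}\ge C$ and $T\ge C(\Delta+1)\ln M$. Every $\rho$-zCDP, $(\alpha,1/3)$-accurate mechanism with padding $P$ and delay $\Delta$ satisfies*
$$P+M\alpha\ \ge\ \frac{M^r\,e^{-C\sqrt{\ln M}}}{(\Delta+1)\sqrt\rho}.$$

**Theorem 7** (Adaptive streams). *Let $M=\min\{d,(n/\sigma)^{1/r}\}\ge C$ and $T\ge C\ln M$. Every mechanism with padding $P$ and no delay that is $\rho$-zCDP and $(\alpha,1/20)$-accurate on adaptive streams satisfies*
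$$P+M\alpha\ \ge\ \sigma M^r/(\ln M)^C.$$

In Theorem 7 we have $\sigma M^{r-1}=E_r(\sigma)$, so the case $P=0$ matches Theorem 3. When $M=d$, the bound also matches Theorem 5 for $r\ge2$.

The workload $\mathcal W_k$ contains $\mathcal W_{\{1,k-1\}}$. A mechanism for $\mathcal W_\Lambda$ yields one for $\mathcal W_{\Lambda/\gcd\Lambda}$ by using only the dates divisible by $\gcd\Lambda$ and filling the others with a constant. We may therefore assume that the workload is $\mathcal W_\Lambda$ with $\gcd\Lambda=1$ and $\max\Lambda=r$.

### G.1 The construction

Let $h\ge1$ be an integer and $q$ an odd prime. Put
$$m=2^h,\qquad H=rh,\qquad N=2^H=m^r,\qquad K=2q^2,$$
and suppose that $Km<d$.

**Symbols.** A *control* is a pair $(f,c)$, where $f$ is a polynomial of degree at most one over $\mathbb F_q$ and $c$ is a bit. There are $K$ controls. An *active symbol* consists of a control and a *register* in $\{0,1\}^h$. Identify the active symbols with $[Km]$ so that the symbols sharing a control form an interval. The remaining symbols are *idle*, and they also form an interval.

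**Schedule.** An *address* $u\in\{0,1\}^H$ is split into $r$ registers. The dates carry these registers cyclically, with period $r$.

Since $\gcd\Lambda=1$, there is a constant $c_\Lambda\ge1$ such that every integer at least $c_\Lambda$ is a sum of elements of $\Lambda$. Let $t_0=r$. For $j\in[H]$, let $t_j$ be the first date at least $t_{j-1}+\Delta+r+c_\Lambda$ whose register holds the $j$th address bit. The construction ends at date
$$L=t_H=O((\Delta+1)h).$$
Writing each gap as a sum of lags gives a *route*: an increasing sequence of dates from $t_0$ to $t_H$ that has steps in $\Lambda$ and visits every $t_j$.

**True rows.** There are $n_0\le n$ active users, each with an address $u$ and a *value* $v\in\mathbb F_q$. The others always report the idle symbol $d$.

Let $s:\{0,1\}^H\to\mathbb F_q$ be a *table*, and let $S$ be the multilinear polynomial that extends it. Draw independent uniform $z_1,\dots,z_{H-1}\in\mathbb F_q$, and define
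$$f_j^u(x)=S(z_1,\dots,z_{j-1},x,u_{j+1},\dots,u_H).$$
These polynomials satisfy
$$f_1^u(u_1)=s(u),\qquad f_j^u(u_j)=f_{j-1}^u(z_{j-1})\quad(2\le j\le H).\tag{5}$$
Moreover, $f_H:=f_H^u$ does not depend on $u$.

At every date, an active user reports the appropriate register of its address. Its control is $(v,0)$ before date $t_1$, with $v$ read as a constant polynomial. At date $t_j$ the control becomes $(f_j^u,u_j)$, and it stays so until date $t_{j+1}$.

The table is first used at date $t_1$. We allow it to be random and to depend on the users' values and on the first $r$ synthetic columns. The $z_j$ are drawn independently of all of these. Let $A$ be the number of active users with $v=s(u)$.

**Synthetic rows.** Call a synthetic row *active* if its symbol at date $r$ is active. Its address $\hat u$ is read from its first $r$ registers, with idle symbols read as $0^h$. Its value is $\hat v=f(0)$, where $f$ is its polynomial at date $r$.

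Let $w(u,v)$ be the fraction of active synthetic rows with address $u$ and value $v$. If there are no active rows, set $w=0$. The function $w$ is determined before true column $t_1$ arrives.

### G.2 Accuracy forces agreement with the table

**Lemma 3.** *Let $\theta=P+(K^2m+2)\alpha$ and $\kappa=3L\theta/n_0$. If the mechanism has error at most $\alpha$ on this random stream with probability at least $1-\beta$, then*
$$\mathbb E\sum_uw(u,s(u))\ \ge\ \frac{\mathbb E A}{n_0}-\kappa-\beta-\frac Hq.$$

*Proof.* Apply the following checks to a row.

- **(a)** For each $r<t\le L$, the symbols at dates $t-r$ and $t$ are both idle, or are both active with equal registers.
- **(b)** For each step $(t,t')$ of the route, the two symbols are both idle or both active. If they are active, with controls $(f,c)$ and $(f',c')$, we further require $f'=f$ when $t'\notin\{t_1,\dots,t_H\}$, and $f'(c')=f(z_{j-1})$ when $t'=t_j$ with $j\ge2$.
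- **(c)** For each $j\in[H]$, if the symbol at date $t_j$ is active, its bit $c$ equals the bit of its register that represents address position $j$. For $j=H$, its polynomial must also equal $f_H$.

There are at most $3L-3$ checks. By (5), every true row passes all of them.

Say that a row *claims agreement* if, on the route step ending at $t_1$, both symbols are active and $f'(c')=f(0)$. Exactly $A$ true rows claim agreement.

The passing set of each check is a disjoint union of workload rectangles. It uses at most $K^2m+1$ of them in (a), $K^2+1$ in (b), and $Km+1$ in (c). Subtracting from the full rectangle expresses each failing set as a signed sum of at most $K^2m+2$ rectangles. Claiming agreement is a disjoint union of at most $K^2$ rectangles. Being active is one rectangle on the dates $(r,2r)$.

On the accuracy event, the synthetic count of each of these sets is therefore within $\theta$ of its true count. This includes the padding, which contributes between $0$ and $P$ to any set.

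Call a synthetic row *good* if it claims agreement and passes every check. Good rows are active, by (b). On the accuracy event there are at least $A-(3L-2)\theta$ good rows and at most $n_0+\theta$ active rows. Since $A\le n_0$, the fraction of active rows that are good is at least $A/n_0-\kappa$. If there are no active rows, this bound is nonpositive, and we take the fraction to be zero. Its expectation is thus at least $\mathbb EA/n_0-\kappa-\beta$.

For an active row, let $\hat f_j$ be its polynomial at date $t_j$, taken to be zero if that symbol is idle. Call the row *lucky* if, for some $1\le j<H$,
$$\hat f_j\ne f_j^{\hat u}\qquad\text{but}\qquad\hat f_j(z_j)=f_j^{\hat u}(z_j).$$
The challenge $z_j$ first affects the input at date $t_{j+1}>t_j+\Delta$. It is therefore uniform conditioned on $s$, the earlier challenges, and the synthetic columns through $t_j$. Distinct polynomials of degree at most one agree in at most one point. So the expected fraction of active rows that are lucky is at most $H/q$.

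It remains to show that a good row that is not lucky has $\hat v=s(\hat u)$. By (a), (b), and (c), its control bit at date $t_j$ is $\hat u_j$. Following the route gives
$$\hat f_1(\hat u_1)=\hat v,\qquad \hat f_{j+1}(\hat u_{j+1})=\hat f_j(z_j),\qquad\hat f_H=f_H^{\hat u}.$$
Suppose that $\hat f_{j+1}=f_{j+1}^{\hat u}$. Then (5) gives $\hat f_j(z_j)=f_j^{\hat u}(z_j)$, and since the row is not lucky, $\hat f_j=f_j^{\hat u}$. Backward induction yields $\hat v=f_1^{\hat u}(\hat u_1)=s(\hat u)$. □

In both applications, given $q$, we take $m$ to be the largest power of two with $4q^2m\le M$. Our choices have $q=M^{o(1)}$, so $m\ge2$ for large $M$. We also have $Km<d$, $K^2m+2\le2q^2M$, and $(M/8q^2)^r\le N\le M^r$.

We assign $g$ users to every address, so that $n_0=Ng$. If we can show that $\kappa\ge1/20$, then $\theta\ge Ng/(60L)$, and hence
$$P+M\alpha\ \ge\ \frac{\theta}{2q^2}\ =\ \Omega\!\left(\frac{gM^r}{q^{2r+2}L}\right).\tag{6}$$

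### G.3 Streams fixed in advance

*Proof of Theorem 6.* Let $\nu=\sqrt{r\ln M}\ge2$, and choose a prime $q\in[100e^{4\nu},200e^{4\nu}]$. Then $H/q\le1/100$. Let $g=\lfloor\rho^{-1/2}\rfloor$. The hypotheses ensure that $Ng\le n$ and $L\le T$.

Choose the table $s$ uniformly at random, and give every user at address $u$ the value $s(u)$. Fill the dates after $L$ with a constant. This is a distribution over streams fixed in advance, with $A=n_0$.

Let $Y$ be the address and value of a uniformly random active synthetic row, or a failure symbol if there is none. Put $a_u=\Pr[Y=(u,s(u))]$. Lemma 3 gives
$$\sum_ua_u\ge1-\kappa-\tfrac13-\tfrac1{100}.\tag{7}$$

The law of $Y$ depends only on the first $r+\Delta$ true columns. It is a $\rho$-zCDP function of those columns, as one sees by completing them with constants. Within those columns, changing $s(u)$ changes only $g$ rows.

Run the mechanism on those columns with $s(u)$ replaced by an independent copy. Let $a'_u$ be the probability that $Y=(u,s(u))$ in this run, for the original $s(u)$. The input distribution is unchanged, and the original $s(u)$ is now independent of $Y$. Therefore
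$$a_u'=\Pr[Y\text{ has address }u]/q,\qquad\text{so}\qquad\sum_ua'_u\le1/q.$$

Since $\rho g^2\le1$, group privacy bounds the divergence between the two runs by $\nu$, for each fixed table and replacement. Apply (1) and average using concavity. This gives $a_u\le(e^\nu a_u')^{1-1/\nu}$. By Hölder's inequality,
$$\sum_ua_u\le e^\nu N^{1/\nu}q^{-(1-1/\nu)}\le e^{2\nu}q^{-1/2}\le\tfrac1{10}.$$
Together with (7), this shows that $\kappa>1/2$. The theorem follows from (6). □

**Remark 1.** For $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $\delta\le1/(100n)$, take $g=\lfloor1/\varepsilon\rfloor$. Group privacy then gives $\sum_ua_u\le e/q+en\delta$, so $q=\Theta(\log M)$ suffices. Theorem 6 holds with $\varepsilon$ in place of $\sqrt\rho$ and $(\ln M)^{-C}$ in place of $e^{-C\sqrt{\ln M}}$.

**Remark 2.** A rectangle is a sum of at most $d^2$ queries of the form $(x^{t-\lambda},x^t)=(a,a')$. When $M=d$ and $P=\Delta=0$, these queries therefore require error $d^{r-3-o(1)}/\sqrt\rho$. So even for unordered categories, the polylogarithmic guarantee of Anonymous (2027) cannot extend to patterns with gaps once $k\ge5$.

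### G.4 Adaptive streams

We repeat the construction in consecutive blocks and use the fingerprinting method (Dwork et al., 2015; Bun et al., 2017). We recall its basic identity with a proof.

Let $\mu$ be uniform on $[-1,1]$. Given $\mu$, let $v_1,\dots,v_g$ be independent signs of mean $\mu$. Every bounded randomized function $F$ of these signs satisfies
$$\mathbb E\Big[F\sum_i(v_i-\mu)\Big]=2\,\mathbb E[F\mu].\tag{8}$$
Indeed, let $\varphi(\mu)=\mathbb E[F\mid\mu]$. Differentiating the product law of the signs shows that the left side equals $\mathbb E[(1-\mu^2)\varphi'(\mu)]$. Integration by parts gives the right side.

*Proof of Theorem 7.* Choose a prime $q$ between $100r\log_2M$ and $200r\log_2M$, so that $H/q\le1/100$. Let
$$B=\lfloor T/L\rfloor,\qquad g=\big\lfloor\sqrt{B/\rho}\,/2000\big\rfloor.$$
For large $C$ we have $g\ge1$ and $g=\Omega(\sigma/\sqrt L)$. Also $Ng\le M^r\sigma\le n$. By (6), it suffices to derive a contradiction from $\kappa<1/20$.

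Run the construction in $B$ consecutive blocks, with fresh challenges and the same addresses $u(i)$. For each block $b$ and address $u$, draw an independent uniform $\mu_{u,b}\in[-1,1]$. In block $b$, user $i$ receives an independent value $v_{i,b}\in\{\pm1\}$ of mean $\mu_{u(i),b}$. In the stream, signs are read as elements of $\mathbb F_q$.

The first $r$ synthetic columns of block $b$ determine its weights $w_b$. Call $u$ *heavy* in this block if $\sum_vw_b(u,v)>100/N$, and *light* otherwise. At most $N/100$ addresses are heavy. The adversary now draws each $s_b(u)$ as a fresh sign, of mean $\mu_{u,b}$ if $u$ is light and of mean zero if $u$ is heavy. Define
$$F_{u,b}=\mathbf 1\{u\text{ light}\}\,\big(w_b(u,1)-w_b(u,-1)\big),\qquad\text{so that }|F_{u,b}|\le100/N.$$

We have $\mathbb E[v_{i,b}\,\mu_{u(i),b}]=1/3$, and heavy addresses hold at most a $1/100$ fraction of the active users. Averaging over the table therefore gives
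$$\frac{\mathbb EA_b}{n_0}\ge\frac12+\frac12\Big(\frac13-\frac1{100}\Big),\qquad \mathbb E\sum_uw_b(u,s_b(u))\le\frac12+\frac12\,\mathbb E\sum_uF_{u,b}\,\mu_{u,b}.$$
Lemma 3 applies to each block and yields
$$\mathbb E\sum_uF_{u,b}\,\mu_{u,b}\ge\frac13-\frac1{100}-2\Big(\frac1{20}+\frac1{20}+\frac1{100}\Big)>\frac1{10}.$$

The quantity $F_{u,b}$ is determined before $s_b$ is used. It therefore depends on $\mu_{u,b}$ only through the values of the $g$ users at $u$ in block $b$. Put
$$\Xi_i=\sum_bF_{u(i),b}\,(v_{i,b}-\mu_{u(i),b}).$$
By (8), $\sum_i\mathbb E\,\Xi_i\ge B/5$.

Now fix $i$ and consider a second run, in which user $i$ reports fresh values with the same means. Define $\Xi_i'$ by the same formula, using the weights of the second run and the original values $v_{i,b}$. Given the means and the second run, the differences $v_{i,b}-\mu_{u(i),b}$ are independent and centered, with variance at most one. Hence
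$$\mathbb E\,\Xi_i'=0,\qquad\mathbb E\,(\Xi_i')^2\le B(100/N)^2.$$

Fix the means, both sets of values, and the adversary's coins. Every other user's entries are then the same function of the published transcript in both runs. Adaptive privacy thus gives $D_2\le2\rho$. Apply (2), use $e^{2\rho}-1\le7\rho$, and average with Jensen's inequality. We obtain
$$\mathbb E\,\Xi_i\le100\sqrt{7\rho B}/N.$$
Summing over the $Ng$ active users gives
$$B/5\le100\,g\sqrt{7\rho B}\le B\sqrt7/20,$$
which is a contradiction. □
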